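\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Allocation Of Spectrum When Demand Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a band should be left unlicensed by a regulator who knows nothing about demand? We study this question in a model of competition in congestible resources, where all sub-bands have the same latency function and licensed providers choose quantities. A division of the band is judged by the fraction of optimal welfare that it secures at every pure equilibrium, for every demand curve. This fraction is positive if and only if the band has both a licensed and an unlicensed part and the latency satisfies a doubling condition. With one provider and linear latency, the unique best choice is to leave one third of the band unlicensed, which secures exactly one half of the optimal welfare. We also find the best choice against a monopolist for every monomial latency. For these latencies and $n$ providers, the best unlicensed share and the resulting loss are both of order $n^{-2/3}$, and we determine both constants.
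\end{abstract}

\section{Introduction}\label{sec:intro}

A band is divided between licensed and unlicensed use years before the demand for it can be observed, and the division is hard to reverse. Each form of access has its own way of failing. A licensee may hold back service to keep its price high. An unlicensed band, or whitespace, may attract traffic until congestion has consumed its value.

Analytical comparisons have mostly favored licensing. Subramanian, Honig and Berry~\cite{SHB} compared monopoly, duopoly and perfect competition, each with and without whitespace. For concave demand they showed that perfect competition is efficient, and that with linear latencies a little whitespace lowers welfare in a monopoly market. Nguyen et al.~\cite{NZBHV} showed that welfare can fall over a substantial range of unlicensed bandwidth. The division of a fixed band has been studied for linear demand in~\cite{BHNSV}, and for isoelastic utilities in a small-cell model in~\cite{CBHS}. In the latter, everything should be licensed if the licensed technology has the higher spectral efficiency. All of these works take the demand curve as given.

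The known constant bounds on efficiency restrict the shape of demand. Johari and Tsitsiklis~\cite{JT} proved a bound of $2/3$ for Cournot markets with affine demand and for a monopoly with concave demand. The bounds for price competition with congestion in~\cite{HTW,Ozd} also use concavity. The bound of Tsitsiklis and Xu~\cite{TX} for convex demand depends on a ratio of slopes and tends to zero as that ratio grows. The idea that a public alternative can discipline private owners appears in~\cite{MM,SS}. Guo and Shmaya~\cite{GS} study regulation without a prior on demand, with price caps and subsidies as the instruments.

Here we ask what can be guaranteed in the model of~\cite{SHB} when demand is arbitrary and the only instrument is the division of the band. Full licensing guarantees nothing, however many providers there are, and neither does full open access. For monomial latencies, however, every mixture guarantees a constant fraction of the optimal welfare. We find the best mixture exactly for one provider, and asymptotically for many providers competing in quantities. The reason a mixture works is that whitespace users can always be won over by a lower delivered price. A provider's residual demand therefore has an elasticity bounded away from zero, whatever the market demand.

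Section~\ref{sec:model} gives the model. Section~\ref{sec:results} treats monomial latencies, and Section~\ref{sec:general} determines which latencies admit a guarantee at all. Section~\ref{sec:discuss} contains numerical values and limitations, and Section~\ref{sec:conc} concludes.

\section{Model}\label{sec:model}

We normalize the total bandwidth to $1$. A \emph{band plan} consists of licenses of sizes $C_1,\dots,C_n>0$, held by different providers, and whitespace $W=1-\sum_iC_i\ge0$. A mass $q$ of users in a sub-band of size $C$ has \emph{load} $q/C$ and suffers latency $l(q/C)$. The function $l$ is convex, differentiable and strictly increasing on $[0,\infty)$, with $l(0)=0$. Users compare sub-bands by delivered price, which is access price plus latency. As in~\cite{SHB,NZBHV}, access to whitespace is free.

For $p>0$, the demand $D(p)$ is the mass of users who value service at $p$ or more. It may be any bounded, non-increasing, left-continuous function that vanishes above some $p_{\max}$ and is not identically zero. We write $P$ for the inverse demand. A \emph{box demand} is one in which all users have the same value.

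Provider $i$ chooses a quantity $q_i\ge0$. If $z=\sum_iq_i$, the Wardrop equilibrium of the users has delivered price $\Lambda(z)\in[0,p_{\max}]$, determined by
\begin{align}\label{eq:wardrop}
\Lambda(z)\ge p\iff D(p)\ge z+W\,l^{-1}(p)
\end{align}
for $0<p\le p_{\max}$. With $\lambda=\Lambda(z)$, the revenues, consumer surplus and total welfare are
\begin{align*}
R_i&=q_i\big(\lambda-l(q_i/C_i)\big),\qquad S(\lambda)=\int_\lambda^\infty D(p)\,dp,\\
T&=S(\lambda)+\sum_iR_i .
\end{align*}
An equilibrium is a Nash equilibrium in the quantities, pure unless stated otherwise. This is the game whose best responses are computed in~\cite[Appendices C, D and G]{SHB}. For a monopolist, choosing a quantity is equivalent to choosing a price.

By convexity, a planner loads the whole band evenly. Let $\Pi(p)=\max_{x\ge0}x(p-l(x))$. The optimal welfare is
\begin{align}
T^*&=\max_{q\ge0}\Big\{\int_0^qP(x)\,dx-q\,l(q)\Big\}\nonumber\\
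&=\min_{\mu\ge0}\big\{S(\mu)+\Pi(\mu)\big\}.\label{eq:dual}
\end{align}
The second form follows from $\int_0^qP\le S(\mu)+\mu q$ and $\mu q-ql(q)\le\Pi(\mu)$. Both are equalities where marginal cost crosses demand.

The \emph{guarantee} of a band plan is
\begin{align*}
\eta=\inf\,T/T^*,
\end{align*}
where the infimum is over all demands and all their equilibria.

\section{Guarantees Given A Band Plan}\label{sec:results}

In this section $l(x)=x^d$ for an integer $d\ge1$. Define
\begin{align*}
\phi(x)=x(1-x^d),\quad \alpha=(d+1)^{-1/d},\quad \gamma=1+1/d .
\end{align*}
The concave function $\phi$ is maximized at $\alpha$, with $\phi(\alpha)=\alpha/\gamma$, and $\Pi(p)=\phi(\alpha)p^\gamma$. Plans with $W=0$ or $W=1$ have $\eta=0$ (Theorem~\ref{thm:general}), so we take $0<W<1$. Let $\xi_i$ be the unique solution in $(0,\alpha)$ of
\begin{align}\label{eq:xi}
\phi'(\xi_i)=d\,\xi_i\,C_i/W ,
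\end{align}
and set
\begin{align*}
G=\sum_iC_i\frac{\phi(\xi_i)}{\phi(\alpha)},\qquad Q=W+\sum_iC_i\xi_i .
\end{align*}
We begin with a bound that applies to every market structure.

\begin{prop}\label{prop:G}
For every demand a mixed equilibrium exists, and every pure or mixed equilibrium has expected welfare at least $GT^*$. Moreover,
\begin{align}\label{eq:sandwich}
G\le\eta\le G\,\frac{\phi(\alpha)}{\phi(\min(Q,\alpha))}.
\end{align}
In particular, $\eta=G$ whenever $Q\ge\alpha$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:G}.
\end{IEEEproof}
With linear latency these quantities are
\begin{align*}
\xi_i=\frac{W}{C_i+2W},\qquad G=1-W-\sum_i\frac{C_i^3}{(C_i+2W)^2}.
\end{align*}

We turn first to a monopolist, who holds $C=1-W$.

\begin{thm}\label{thm:mono}
Let $n=1$. Writing $w=(d+1)\xi^d$, let $\xi$ be the unique solution in $(0,\alpha)$ of
\begin{align}\label{eq:opt}
\frac{\gamma(1-w)^2}{1+(d-1)w}=\frac{\xi(d+1-w)}{d\xi+1-w},
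\end{align}
and let $W^*=d\xi/(d\xi+1-w)$. Then $\eta$ is strictly increasing in $W$ on $(0,W^*]$ and strictly decreasing on $[W^*,1)$. Its maximum is $(1-W^*)\phi(\xi)/\phi(\alpha)$.

For linear latency, $W^*=1/3$, the maximum is $1/2$, and
\begin{align}\label{eq:linmono}
\frac1\eta=\begin{cases}
\dfrac{1+W}{1-W}+\dfrac12\ln\dfrac{1-2W}{W},& W\le\frac13,\\[2ex]
\dfrac{(1+W)^2}{4W(1-W)},& W\ge\frac13 .
\end{cases}
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:mono}.
\end{IEEEproof}
The value $1/2$ can already be read off from Proposition~\ref{prop:G}. Here $G=4W(1-W)/(1+W)^2$, which peaks at $W=1/3$, and $Q=2W/(1+W)$. The upper bound in \eqref{eq:sandwich} equals $G$ for $W\ge1/3$ and equals $1/2$ for every $W\le1/3$. That bound comes from a box demand. Uniqueness of the optimum, and the result for general $d$, rest on the true worst-case demand, which we now describe for any number of equal providers.

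Let $C_i=C=(1-W)/n$, let $\xi$ be the common solution of \eqref{eq:xi}, and put $k=\phi(\xi)$. Define $\nu\in(0,1)$ by $\Pi(\nu)=k$. For $p\ge\nu$, let $y(p)$ be the smallest positive solution of $y(p-y^d)=k$. This is the least load that earns $k$ per unit of bandwidth at delivered price $p$. It decreases in $p$, with $y(p)\le\alpha p^{1/d}$ and $y(1)=\xi$. Define
\begin{align*}
\bar D(p)&=Wp^{1/d}+(n-1)C\xi+Cy(p),\\
H&=\min_{\mu\in[\nu,1]}\Big\{\int_\mu^1\bar D(p)\,dp+\Pi(\mu)\Big\}.
\end{align*}

\begin{prop}\label{prop:equal}
With $n\ge1$ equal licenses, $\eta=nCk/H$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:equal}.
\end{IEEEproof}
The curve $\bar D$ keeps each provider indifferent to expansion. It adapts the equal-revenue distributions of auction theory (see, e.g.,~\cite{HR}) to a market with congestion and whitespace. For linear latency put $\sigma=\sqrt{W/(C+W)}$. If $W\le(n-1)C(1-\sigma)$, the formula becomes
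\begin{align}\label{eq:linequal}
\eta=\frac{1-W}{1+C\big[(n-1)(1-\sigma)^2+\ln(1/\sigma)\big]} .
\end{align}

Finally, we let the number of providers grow and allow licenses of arbitrary sizes.

\begin{thm}\label{thm:many}
Fix $d$. Let $\eta_n^*$ be the supremum of $\eta$ over all plans with at most $n$ licenses, and let
\begin{align*}
W_n=\big((d+1)\alpha^2/n^2\big)^{1/3}.
\end{align*}
Then $1-\eta_n^*\sim\frac32W_n$ as $n\to\infty$. The plan with $n$ equal licenses and whitespace $W_n$ has $1-\eta\sim\frac32W_n$. Every sequence of plans with at most $n$ licenses and $1-\eta\sim\frac32W_n$ has $W\sim W_n$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:many}.
\end{IEEEproof}
For linear latency, $W_n=(2n^2)^{-1/3}$. The whitespace thus vanishes in the limit, in agreement with the efficiency of perfect competition~\cite{SHB}. It nevertheless exceeds the average license by a factor of order $n^{1/3}$.

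\section{Accounting For General Latencies}\label{sec:general}

Now let $l$ be any latency allowed in Section~\ref{sec:model}. Call $l$ \emph{doubling} if there is a constant $K$ with $l(2x)\le Kl(x)$ for all $x>0$.

\begin{thm}\label{thm:general}
A band plan has $\eta>0$ if and only if $0<W<1$ and $l$ is doubling.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}
Polynomials with non-negative coefficients are doubling, while $e^x-1$ is not. Without doubling there are loads at which drawing a few users out of the whitespace removes most of its latency. A provider then gains nothing by expanding.

\section{Discussion}\label{sec:discuss}

Table~\ref{tab:values} gives numerical values. Its upper part solves \eqref{eq:opt}. Its lower part maximizes the formula of Proposition~\ref{prop:equal} numerically over $W$. In these examples, steeper congestion calls for more whitespace, even though it also makes open access more wasteful.

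\begin{table}[htbp]
\centering
\caption{Best whitespace share and its guarantee (rounded)}\label{tab:values}
\begin{tabular}{l|cccc}
\hline
Monopoly, $d=$ & 1 & 2 & 3 & 4\\
\hline
$W$ & 0.333 & 0.455 & 0.552 & 0.628\\
$\eta$ & 0.500 & 0.389 & 0.313 & 0.258\\
\hline\hline
Linear, equal licenses, $n=$ & 2 & 3 & 10 & 100\\
\hline
$W$ & 0.20 & 0.17 & 0.10 & 0.03\\
$\eta$ & 0.620 & 0.683 & 0.826 & 0.953\\
\hline
\end{tabular}
\end{table}

Two features of the linear monopoly case stand out. First, a little whitespace goes a long way. By \eqref{eq:linmono}, opening $1\%$ of the band raises the guarantee from $0$ to more than $0.30$, and opening $10\%$ raises it to more than $0.44$. Second, Theorem~\ref{thm:mono} covers the situation in~\cite{SHB}, where an incumbent keeps its endowment and only new spectrum is allocated. The guarantee is maximized by leaving all new spectrum unlicensed until it amounts to half of the endowment. Anything beyond that should be split two to one in the incumbent's favor.

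This protection has a cost. If demand is known to be concave, a monopolist holding the whole band delivers at least $2/3$ of the optimum~\cite{JT}. Our case for whitespace is that it insures against demand of unknown shape, and this is consistent with the welfare losses found in~\cite{SHB,NZBHV}.

The results have several limitations. For $n\ge2$ they concern quantity competition and the worst equilibrium. Simultaneous price setting is a different game. For fixed $n\ge2$ we have not determined the best plan with unequal licenses. The converse in Theorem~\ref{thm:many} uses demands with steps, and we do not claim it for unequal licenses when demand is required to be smooth. We have also assumed that users are equally sensitive to latency and that all sub-bands use the same technology.

\section{Conclusions}\label{sec:conc}

When nothing is known about demand, a band plan has a positive welfare guarantee exactly when it mixes licensed and unlicensed access and the latency is doubling. With linear latency, the best plan against a monopolist opens one third of the band and secures half of the optimal welfare. With $n$ providers competing in quantities, the best share for that latency is asymptotically $(2n^2)^{-1/3}$.

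\appendices

\section{Arbitrary licenses}\label{app:G}

We bound each revenue in terms of the delivered price and then use \eqref{eq:dual}. This way of splitting welfare into revenue and surplus is familiar from the analysis of posted prices~\cite{FGL}.

Since $D$ is non-increasing, \eqref{eq:wardrop} gives, for $h\ge0$,
\begin{align*}
\Lambda(z)^{1/d}\ge\Lambda(z+h)^{1/d}\ge\Lambda(z)^{1/d}-h/W .
\end{align*}
So $\Lambda$ is continuous. Quantities above $C_ip_{\max}^{1/d}$ earn negative revenue and may be discarded. A game with compact intervals as strategy sets and continuous payoffs has a mixed equilibrium~\cite{Gli}, which proves existence. By convexity of $x\mapsto\max(x,0)^d$, we also have
\begin{align}\label{eq:slope}
\Lambda(z+h)\ge\Lambda(z)-\frac{dh}{W}\Lambda(z)^{1-1/d}.
\end{align}

Fix the possibly mixed strategies of the rivals of provider $i$. Let $q$ be a best response, let $\lambda$ be the expected delivered price when $q$ is played, and suppose $\lambda>0$. Put $x=q/(C_i\lambda^{1/d})$, so that the expected revenue is $C_i\phi(x)\lambda^\gamma$. We claim that
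\begin{align}\label{eq:load}
\xi_i\le x\le\alpha .
\end{align}
If $x>\alpha$, reducing the quantity to $C_i\alpha\lambda^{1/d}$ does not lower the price and strictly raises revenue, which is impossible. Next, by \eqref{eq:slope} and Jensen's inequality, playing $q+h$ earns at least
\begin{align*}
(q+h)\Big(\lambda-\frac{dh}{W}\lambda^{1-1/d}-\Big(\frac{q+h}{C_i}\Big)^d\Big),
\end{align*}
with equality at $h=0$. The derivative at $h=0$ is $\lambda(\phi'(x)-dxC_i/W)$, and it must be non-positive. Hence $x\ge\xi_i$.

The expected revenue from $q$ is therefore at least $C_i\phi(\xi_i)\lambda^\gamma$. This is also true if $\lambda=0$, because a best response earns at least $0$. Let $\bar\lambda$ be the overall expected price in an equilibrium. Averaging, and using the convexity of $\lambda^\gamma$ and of $S$, we obtain
\begin{align*}
E[T]\ge S(\bar\lambda)+G\,\Pi(\bar\lambda)\ge GT^*.
\end{align*}
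We note for later use that a pure equilibrium has $\lambda>0$. Otherwise every $q_i$ would be $0$, whereas $\Lambda(0)>0$.

For upper bounds we use the following demands.

\begin{lem}\label{lem:step}
Let $x_i\in[\xi_i,\alpha]$ for all $i$, and let $\nu\in[0,1)$ satisfy $\Pi(\nu)\le\min_i\phi(x_i)$. Let $D$ equal $1$ on $(0,\nu]$, equal $W+\sum_iC_ix_i$ on $(\nu,1]$, and vanish above $1$. Then $q_i=C_ix_i$ is an equilibrium, and $T=\sum_iC_i\phi(x_i)$.
\end{lem}
\begin{IEEEproof}
The price is $1$, so there is no consumer surplus. Lowering $q_i$ leaves the price at $1$ and lowers revenue. Suppose $q_i$ is raised by $h$. If the new price is at most $\nu$, revenue is at most $C_i\Pi(\nu)\le C_i\phi(x_i)$. Otherwise $u=1-h/W$ is positive and the price is $u^d$, so revenue is
\begin{align*}
(q_i+h)\big(u^d-((q_i+h)/C_i)^d\big).
\end{align*}
The derivative of this expression in $h$ is $u^d(\phi'(x)-dxC_i/W)$, where $x=(q_i+h)/(C_iu)\ge\xi_i$. It is non-positive by \eqref{eq:xi}.
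\end{IEEEproof}

Taking $x_i=\xi_i$ and $\nu=0$ gives $T=G\phi(\alpha)$ and $T^*=\phi(\min(Q,\alpha))$. This completes the proof of \eqref{eq:sandwich}.

\section{Equal licenses}\label{app:equal}

We first show that the ratio $nCk/H$ is attained. For $p\in(\nu,1]$ put $x=y(p)/p^{1/d}$. Then $\phi(x)=k/p^\gamma$, so $\xi\le x<\alpha$. Implicit differentiation and \eqref{eq:xi} give
\begin{align*}
\bar D'(p)=p^{1/d-1}\Big(\frac Wd-\frac{Cx}{\phi'(x)}\Big)\le0 .
\end{align*}
Also $\bar D\le1$. So the function that equals $1$ on $(0,\nu]$, equals $\bar D$ on $(\nu,1]$, and vanishes above $1$ is a demand.

If every provider plays $C\xi$, the price is $1$ and each earns $Ck$. Suppose one deviates to load $v$ and the price becomes $p$. If $p\le\nu$, it earns at most $C\Pi(\nu)=Ck$. If $p>\nu$, then \eqref{eq:wardrop} forces $v\le y(p)$, so it again earns at most $Ck$. This is therefore an equilibrium, with $T=nCk$. The function $S+\Pi$ decreases on $[0,\nu]$ and increases on $[1,\infty)$, so $T^*=H$ by \eqref{eq:dual}.

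For the converse, take any demand and any equilibrium, which need not be symmetric. Replacing $D(p)$ by $b^{1/d}D(p/b)$ multiplies prices by $b$, quantities by $b^{1/d}$, and all revenues and welfares by $b^\gamma$. We may therefore assume that the smallest revenue is $R_1=Ck$. By \eqref{eq:load}, $k\lambda^\gamma\le k\le\Pi(\lambda)$, so $\nu\le\lambda\le1$. Put $v_j=q_j/C$ and $r_j=R_j/C\ge k$. Then $y(\lambda)\le v_j\le\alpha\lambda^{1/d}$.

Let $\mu$ attain the minimum defining $H$, and put
\begin{align*}
M=\frac{H}{nCk},\qquad N=\frac{\xi(1-\mu)+\Pi(\mu)}{k}.
\end{align*}
Since $\xi\ge k$ and $\Pi(\mu)\ge k$, we have $N\ge2-\mu\ge1$. Since $\bar D\ge nC\xi$ and $nC\le1$, we have $M\ge N$. It thus suffices to show that
\begin{align}\label{eq:goal}
T^*-S(\lambda)\le M\sum_jR_j .
\end{align}
If $\mu\ge\lambda$, the left side is at most $\Pi(\lambda)\le\Pi(\mu)\le H$, and \eqref{eq:goal} holds.

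Suppose $\mu<\lambda$. For $p\in(\nu,\lambda)$ we have
\begin{align*}
D(p)\le Wp^{1/d}+Cy(p)+C\sum_{j>1}v_j .
\end{align*}
Otherwise provider $1$ could carry a load slightly above $y(p)$ at a price of at least $p$, and would earn more than $Ck$. Using this in \eqref{eq:dual} at $\mu$ gives
\begin{align}\label{eq:excess}
T^*-S(\lambda)\le H+C\sum_{j>1}\big[v_j(\lambda-\mu)-\xi(1-\mu)\big].
\end{align}
We claim that for all $v\in[y(\lambda),\alpha\lambda^{1/d}]$,
\begin{align}\label{eq:chord}
v(\lambda-\mu)+\Pi(\mu)\le N\,v(\lambda-v^d).
\end{align}
The left side is affine in $v$ and the right side is concave, so only the endpoints need checking.

At $v=y(\lambda)$ the right side is $Nk$. Since $\xi\le v\le y(\mu)\le\alpha\mu^{1/d}$,
\begin{align*}
v(\lambda-\mu)&=k-v(\mu-v^d)\\
&\le k-\xi(\mu-\xi^d)=\xi(1-\mu),
\end{align*}
as required. At $v=\alpha\lambda^{1/d}$ the right side is $N\Pi(\lambda)$. With $\rho=\mu/\lambda\in[\mu,1]$, the left side divided by $\Pi(\lambda)$ is
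\begin{align*}
\gamma(1-\rho)+\rho^\gamma\le2-\rho\le2-\mu\le N .
\end{align*}

By \eqref{eq:chord}, the $j$th bracket in \eqref{eq:excess} is at most $N(r_j-k)\le M(r_j-k)$. As $H=MnCk$, this gives \eqref{eq:goal} and proves the proposition.

For $d=1$ we have $p=y+k/y$, and so
\begin{align}\label{eq:int}
\int_\mu^1y(p)\,dp=\frac{\xi^2-y(\mu)^2}{2}+k\ln\frac{y(\mu)}{\xi}.
\end{align}
Here $\sqrt k=\sigma/(1+\sigma^2)$, $\xi=\sigma\sqrt k$, $\nu=2\sqrt k$ and $y(\nu)=\sqrt k$. The minimum in $H$ is at $\nu$ exactly when $\bar D(\nu)\le\nu/2$, that is, when $W\le(n-1)C(1-\sigma)$. Substituting $\mu=\nu$ then gives \eqref{eq:linequal}.

\section{Monopoly case}\label{app:mono}

We parametrize plans by the solution $\xi\in(0,\alpha)$ of \eqref{eq:xi}. Put $w=(d+1)\xi^d=(\xi/\alpha)^d$ and $t=W/C$. Then
\begin{align*}
t=\frac{d\xi}{1-w},\qquad Q=\frac{t+\xi}{1+t}=\frac{\xi(d+1-w)}{d\xi+1-w}.
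\end{align*}
Each of $t$, $W$ and $Q=1-C(1-\xi)$ is strictly increasing in $\xi$, and $Q$ runs from $0$ to $1$. Let $A$ be the left side of \eqref{eq:opt}. It decreases strictly from $\gamma$ to $0$, so \eqref{eq:opt}, which reads $A=Q$, has a unique solution.

With $k=\phi(\xi)$, direct computation gives
\begin{align*}
\frac{\partial t}{\partial\xi}=\frac{d(1+(d-1)w)}{(1-w)^2},\qquad t+\xi=\frac{(d+1)k}{1-w}.
\end{align*}
Since $\phi'(\xi)=1-w$ and $G=k/((1+t)\phi(\alpha))$, it follows that
\begin{align}\label{eq:dk}
\frac{\partial\ln k}{\partial t}=\frac{A}{t+\xi},\qquad
\frac{\partial\ln G}{\partial t}=\frac{A-Q}{t+\xi}.
\end{align}
This describes $\eta$ where $Q\ge\alpha$. The remaining range requires an inequality.

\begin{lem}\label{lem:ineq}
Suppose $Q\le\alpha$, and let $\tau=(Q/\alpha)^d$. Then
\begin{align*}
A+(1-\alpha)\tau^2-1\ge(1-\tau)^2/(d+1).
\end{align*}
\end{lem}
\begin{IEEEproof}
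Put $a=d/(d+1)$. We have
\begin{align}\label{eq:alpha}
d(1-\alpha)\ge1-2^{-d}\ge a .
\end{align}
The second inequality is $2^d\ge d+1$. The first is checked directly for $d=1,2$. For $d\ge3$ we have $(d+1)(1-1/d)^d\ge4\cdot\frac8{27}>1$, so $\alpha<1-1/d$.

The inequality $Q\ge2\xi$ is equivalent to $2d\xi+1-w\le d$. On $[0,\alpha/2]$ the left side is non-decreasing in $\xi$, because $(d+1)\xi^{d-1}\le2$ there. At $\xi=\alpha/2$ the inequality holds by \eqref{eq:alpha}. Hence $Q\ge2\xi$ on this whole interval, and $Q\ge\alpha$ at its right end. So $Q\le\alpha$ implies $\xi\le\alpha/2$, and then $\xi\le Q/2$. This says that $w\le2^{-d}\tau$.

Using $X^2/Z\ge2aX-a^2Z$ for $Z>0$, and then $d^2+d+2\le2^{d+1}$, we get
\begin{align*}
d\cdot A&\ge(d+1)\big[2a(1-w)-a^2(1+(d-1)w)\big]\\
&=d+a-a(d^2+d+2)w\\
&\ge d+a(1-2\tau).
\end{align*}
Add $d(1-\alpha)\tau^2\ge a\tau^2$ and divide by $d$.
\end{IEEEproof}

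Suppose $Q<\alpha$. In Proposition~\ref{prop:equal} with $n=1$, multiply prices by $L=k^{-1/\gamma}$. Then $J=1/\eta$ is
\begin{align*}
J=\min_{\mu\in[\mu_0,L]}\Big\{\int_\mu^L\!\big(tp^{1/d}+Y(p)\big)dp+(1+t)\Pi(\mu)\Big\}.
\end{align*}
Here $\Pi(\mu_0)=1$, and $Y(p)$ is the smallest positive solution of $Y(p-Y^d)=1$. Neither $\mu_0$ nor $Y$ depends on $t$.

By Appendix~\ref{app:equal}, the integrand is non-increasing on $[\mu_0,L]$. Its value at $L$ is $(t+\xi)L^{1/d}=(1+t)QL^{1/d}$. The objective is thus strictly convex in $\mu$, with positive derivative at $L$. Its unique minimizer $\mu$ lies below $L$, and the derivative there is non-negative:
\begin{align*}
(1+t)\alpha\mu^{1/d}\ge t\mu^{1/d}+Y(\mu)\ge(1+t)QL^{1/d}.
\end{align*}
Hence $\mu/L\ge\tau$, and $(\mu/L)^\gamma\ge\tau^2$. The envelope theorem and \eqref{eq:dk} now give
\begin{align*}
\frac{\partial J}{\partial t}&=(t+\xi)L^{1/d}\frac{\partial L}{\partial t}+\frac{L^\gamma-\mu^\gamma}{\gamma}+\frac{\alpha\mu^\gamma}{\gamma}\\
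&=\frac{L^\gamma}{\gamma}\Big[1-A-(1-\alpha)(\mu/L)^\gamma\Big],
\end{align*}
which is negative by Lemma~\ref{lem:ineq}. Since $J$ is continuous in $t$, $\eta$ increases strictly up to the point where $Q=\alpha$.

At that point Lemma~\ref{lem:ineq} gives $A\ge\alpha=Q$. The solution of $A=Q$ therefore lies in the range $Q\ge\alpha$, where $\eta=G$. By \eqref{eq:dk}, $\eta$ increases strictly up to this solution and decreases strictly after it.

For $d=1$, equation \eqref{eq:opt} is $2(1-2\xi)^2=2\xi$. So $\xi=1/4$, $W^*=1/3$ and $\eta=1/2$. The second line of \eqref{eq:linmono} is $1/G$. For $W\le1/3$ we have $k=W/(1+W)^2$ and $\xi^2=Wk$. The minimizer in $H$ solves $W\mu+Cy(\mu)=\mu/2$, which gives
\begin{align*}
y(\mu)^2=(1-2W)k,\qquad \mu^2=4C^2k/(1-2W).
\end{align*}
Substituting these values and \eqref{eq:int} into $H/(Ck)$ yields the first line.

\section{Many providers}\label{app:many}

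For $r\ge0$ let $\xi(r)$ solve $\phi'(\xi)=d\,r\,\xi$, and put $e(r)=1-\phi(\xi(r))/\phi(\alpha)$. Then $\xi(\cdot)$ is smooth and decreasing, with $\xi(0)=\alpha$. Since $\phi''(\alpha)=-d/\alpha$, as $r\to0$ we have
\begin{align}\label{eq:expand}
\alpha-\xi(r)\sim\alpha^2r,\qquad e(r)\sim\kappa r^2,
\end{align}
where $\kappa=(d+1)\alpha^2/2$. Note that $W_n^3=2\kappa/n^2$. For $n$ equal licenses and whitespace $W_n$, Proposition~\ref{prop:G} gives
\begin{align*}
1-\eta\le W_n+(1-W_n)\,e\Big(\frac{1-W_n}{nW_n}\Big)\sim\frac32W_n .
\end{align*}

For the converse, consider plans with at most $n$ licenses and $1-\eta\le2W_n$, along any sequence of $n$ tending to infinity. By Theorem~\ref{thm:general}, $0<W<1$ for large $n$. Put
\begin{align*}
\Delta=n^{-1/4},\quad r_i=\min(C_i/W,\Delta),\quad V=\sum_iC_ie(r_i).
\end{align*}
Apply Lemma~\ref{lem:step} with $x_i=\xi(r_i)$ and $\nu^\gamma=1-e(\Delta)$. Its hypotheses hold because $r_i\le C_i/W$ and $r_i\le\Delta$. The resulting equilibrium has $T=\phi(\alpha)(1-W-V)$.

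A planner can serve a mass $\alpha$ of users, of whom at most $\sum_iC_i(\alpha-x_i)$ have value $\nu$ and the rest have value $1$. Hence
\begin{align*}
T^*\ge\phi(\alpha)-(1-\nu)\sum_iC_i(\alpha-x_i).
\end{align*}
Here $1-\nu\le e(\Delta)=O(n^{-1/2})$. The sum is $O(\sqrt V)$ by \eqref{eq:expand} and the Cauchy--Schwarz inequality. Since $n^{-1/2}\sqrt V\le n^{-1/6}V+n^{-5/6}$, we obtain
\begin{align}\label{eq:conv}
1-\eta\ge(1-o(1))(W+V)-O(n^{-5/6}).
\end{align}
In particular, $W+V=O(n^{-2/3})$.

The licenses with $r_i=\Delta$ have total size at most $V/e(\Delta)=O(n^{-1/6})$. The others number at most $n$ and have total size $1-o(1)$. By \eqref{eq:expand} and convexity of the cube,
\begin{align*}
V\ge(1-o(1))\frac{\kappa}{W^2}\sum_{i:\,r_i<\Delta}C_i^3\ge(1-o(1))\frac{\kappa}{n^2W^2}.
\end{align*}
Writing $u=W/W_n$, inequality \eqref{eq:conv} becomes
\begin{align*}
\frac{1-\eta}{W_n}\ge(1-o(1))\Big(u+\frac1{2u^2}\Big)-o(1).
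\end{align*}
The function $u+1/(2u^2)$ is strictly convex, with minimum $3/2$ at $u=1$. This proves the lower bound on the loss, and shows that attaining it forces $u\to1$.

\section{General latencies}\label{app:general}

Suppose that $0<W<1$ and $l(2x)\le Kl(x)$ for all $x$. Take an equilibrium with price $\lambda=l(u)$, and let $b=\min(W/2,\,C_1/(2K))$. If provider $1$ switches to the quantity $bu$, the licensed total rises by at most $Wu/2$. By \eqref{eq:wardrop}, the new price is at least $l(u/2)\ge\lambda/K$. By convexity, the provider's latency is at most $\lambda/(2K)$. Hence
\begin{align*}
R_1\ge\frac{b\,u\lambda}{2K}\ge\frac{b}{2K}\Pi(\lambda).
\end{align*}
All revenues are non-negative, so \eqref{eq:dual} gives $\eta\ge b/(2K)>0$.

If $W=1$, the box demand with mass $1$ and value $l(1)$ has $T=0<T^*$.

If $W=0$, fix $\delta\in(0,1)$ and take
\begin{align*}
D(p)=(n-1)\epsilon+\epsilon/\max(p,\delta)\quad\text{on }(0,1],
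\end{align*}
with $D=0$ above $1$. For small $\epsilon$, the profile $q_i=\epsilon$ is an equilibrium with price $1$. A smaller quantity leaves the price unchanged and earns less. A larger one has $q_i\Lambda\le\epsilon$ and a higher congestion cost. So $T\le n\epsilon$, whereas serving every user gives $T^*\ge\epsilon\ln(1/\delta)-o(\epsilon)$. Letting $\epsilon\to0$ and then $\delta\to0$ shows that $\eta=0$.

Finally, suppose that $0<W<1$ and $l$ is not doubling. Fix $0<\epsilon\le\min_iC_i/12$. There is a $u_0>0$ with $l((1-\epsilon)u_0)\le\epsilon\,l(u_0)$, since otherwise iterating the opposite inequality would make $l$ doubling. Let $u$ maximize
\begin{align*}
F(v)=l(v)\big((1+2\epsilon)u_0-v\big)\quad\text{over }[0,u_0].
\end{align*}
For $v\le(1-\epsilon)u_0$ we have $F(v)\le\epsilon(1+2\epsilon)u_0l(u_0)<F(u_0)$. Hence $u>(1-\epsilon)u_0$, and the quantity $q=W((1+2\epsilon)u_0-u)$ satisfies $0<q\le6\epsilon Wu$.

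Take the box demand with value $\lambda=l(u)$ and mass $Wu+nq$, and let every provider play $q$. The price is $\lambda$. If a provider raises its quantity by $h\le Wu$, then its quantity times the delivered price is
\begin{align*}
(q+h)\,l(u-h/W)=WF(u-h/W)\le WF(u)=q\lambda,
\end{align*}
and its congestion cost rises. A larger increase gives price $0$. If it lowers its quantity, the price stays at $\lambda$ and its load $x$ is at most $q/C_i\le u/2$. On this range $x(\lambda-l(x))$ is non-decreasing, because $l(x)+xl'(x)\le l(2x)\le\lambda$. So the profile is an equilibrium, and
\begin{align*}
T\le nq\lambda\le6n\epsilon Wu\lambda .
\end{align*}
A planner who serves a mass $Wu/2$ obtains at least $Wu\lambda/4$. Thus $\eta\le24n\epsilon$ for all small $\epsilon$, and $\eta=0$.

\end{document}
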